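# The critical adjusted level of stable gradient-adjusted methods on least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable gradient-adjusted RMSProp (SGA-RMSProp) keeps its preconditioner bounded and monotone, and limits its relative change per iteration to a number $\varepsilon$ called the adjusted level. We ask how large $\varepsilon$ may be once monotonicity is dropped. Existing analyses of a changing metric require $\varepsilon$ to be smaller than the contraction rate $\rho$ of stochastic gradient descent (SGD). On linear least squares problems we show that the worst-case threshold scales as $\sqrt\rho$, and we find its leading constant for every batch size. For batch size one and the Kaczmarz step size, the threshold is asymptotically $1/\sqrt{\kappa\tilde\kappa}$ rather than $1/\kappa$, where $\kappa$ is the condition number governing SGD and $\tilde\kappa\le\kappa$ is the statistical condition number. Below the threshold, every admissible preconditioner sequence gives R-linear convergence at the rate of SGD up to a constant, even if it depends on the current batch. Above it, the iteration can diverge exponentially, even if the preconditioner ignores the current batch and stays arbitrarily close to the identity.

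## 1. Introduction

Root mean square propagation (RMSProp), due to Tieleman and Hinton [15], minimizes a finite sum by the iteration

$$u_k=\beta_ku_{k-1}+(1-\beta_k)g_k^2,\qquad D_k=\operatorname{diag}(u_k)^{-1/2},\tag{1.1}$$

$$x_{k+1}=x_k-\eta D_kg_k .\tag{1.2}$$

Here $g_k$ is a stochastic gradient and the square is taken entrywise. Our setting is the linear least squares problem (LLSP)

$$\min_{x\in\mathbb R^d}\ \tfrac12\|Ax-b\|^2,$$

where $A=(a_1,\dots,a_n)^\top$ has full column rank. Let $x^*$ be the minimizer and $r^*=Ax^*-b$. The problem is *consistent* if $r^*=0$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $H=A^\top A$. Each iteration draws fresh independent indices $\xi_1,\dots,\xi_B$ with $\mathbb P(\xi_i=j)=p_j>0$ and sets

$$g_k=\frac1B\sum_{i=1}^B\frac{a_{\xi_i}(a_{\xi_i}^\top x_k-b_{\xi_i})}{p_{\xi_i}} .\tag{1.3}$$

For $D_k\equiv I$ this is SGD, whose linear convergence was studied by Strohmer and Vershynin [13] and Needell et al. [10].

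Li, Xu, and Xing [9] proposed SGA-RMSProp, which selects $\beta_k$ so that

$$\underline uI\preceq D_k\preceq\overline uI,\qquad \|D_k^{-1}D_{k-1}-I\|\le\varepsilon .\tag{1.4}$$

Their rule has a further safeguard, which we call the *gate*: it sets $\beta_k=1$ unless $g_{k,j}^2>u_{k-1,j}$ for every $j$. The gate makes $D_k$ nonincreasing, so the method, unlike RMSProp, never forgets a large gradient. They proved R-linear convergence for large batches and for a range of $\varepsilon$ contained in $(0,\rho)$, where

$$\rho:=\eta\underline u\lambda_d .$$

This suggests the following question. *How large can the adjusted level be if (1.4) alone is to guarantee convergence?*

The scale $\rho$ also appears in other analyses of nonmonotone preconditioners. Beznosikov et al. [3] obtained a contraction factor of the form $1-\rho+\varepsilon$ for strongly monotone saddle point problems. Chezhegov et al. [4] imposed $\varepsilon\le\rho/2$ for strongly convex minimization. The restriction arises because the error is measured in the norm of $D_k^{-1}$, and each change of norm is paid for by one step of contraction. Using the objective value instead avoids this cost, but then the noise must be controlled in another way, for example by variance reduction as in Sadiev et al. [12], or by decreasing step sizes.

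The closest threshold result we know is that of An and Huo [2]. For step sizes $k^{-a}$, they proved that the Polyak–Ruppert central limit theorem survives when the increments of the inverse preconditioner decay with an exponent larger than $(1+a)/2$. They stress that their matching example prescribes the errors separately from the preconditioners and is not a run of the iteration. Dereich and Jentzen [7] gave convergence rates for RMSProp, including on LLSP, with explicit control of its hyperparameters.

On the negative side, Dallinger and Rupp [5] showed that time-varying diagonal step sizes can destroy the worst-case robustness of the LMS filter. Reddi et al. [11] gave convex problems on which RMSProp fails. Zhou et al. [16] attributed that failure to the dependence of $D_k$ on the current sample. The instability found below does not need this dependence.

Our answer involves the statistical condition number

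$$\tilde\kappa:=\max_j a_j^\top H^{-1}a_j/p_j ,$$

the uniform version of a quantity that Jain et al. [8] used to analyze accelerated SGD. With $\gamma\in(0,1]$ the normalized step size of (3.2), define

$$\varepsilon_*:=\sqrt{(2-\gamma)\rho B/\tilde\kappa}\,.\tag{1.5}$$

Our results are the following.

- For every consistent LLSP and every batch size, (1.4) with $\varepsilon\le\min\{1,\varepsilon_*\}/288$ gives mean-square convergence at rate $1-\rho/4$. In the ill-conditioned limit, convergence holds up to $\varepsilon=(1-o(1))\varepsilon_*$ (Theorem 4.5).
- For inconsistent LLSP we obtain R-linear convergence to a neighborhood of $x^*$ and bound the effect of $\varepsilon$ on its size (Theorem 4.8).
- The threshold is sharp, including its constant. For every $B$, $\gamma$, and $c>1$, there are arbitrarily ill-conditioned problems on which (1.2) can diverge at $\varepsilon=c\varepsilon_*$. Diagonal preconditioners suffice for this when $B=\gamma=1$. They also suffice at $\varepsilon=3\varepsilon_*$ for all $B$, $\gamma$, and $d\ge2$ (Theorem 5.1).
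- Without the gate, the recursion (1.1) itself can diverge pathwise at $\varepsilon=O(\varepsilon_*)$ (Theorem 5.2).

Section 2 collects notation and two lemmas. Section 3 defines the class of methods. Convergence is proved in Section 4 and divergence in Section 5. Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_S^2=v^\top Sv$ for positive definite $S$. The all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$. The $\sigma$-field generated by the first $k-1$ batches is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The initial point $x_1$ is deterministic.

### 2.2. Linear algebra

**Lemma 2.1.** *Let $S\succ0$, let $\Delta$ be symmetric with $-\varepsilon S\preceq\Delta\preceq\varepsilon S$, and let $\theta>0$. For all vectors $v,z$, with $\delta=(S+\theta I)^{-1}\Delta z$,*

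$$|v^\top\Delta z|\le\varepsilon\|v\|_S\|z\|_S,\qquad \|\delta\|_S\le\varepsilon\|z\|_S,\qquad\|\delta\|^2\le\frac{\varepsilon^2}{4\theta}\|z\|_S^2 .$$

*Proof.* The hypothesis gives $\|S^{-1/2}\Delta z\|\le\varepsilon\|z\|_S$, and hence the first bound. The other two follow from $\mu/(\mu+\theta)\le1$ and $\mu/(\mu+\theta)^2\le1/(4\theta)$ for $\mu>0$. ∎

### 2.3. Probability theory

**Lemma 2.2.** *Let $\zeta=\sum_i\sigma_ic_i$ be a finite sum, with independent uniform signs $\sigma_i$ and vectors $c_i$ in an $m$-dimensional Euclidean space. If $\Sigma=\sum_ic_ic_i^\top\succeq tI$ with $t\ge0$, then for every vector $z$ in that space,*

$$\mathbb E|z^\top\zeta|\ge\sqrt{t/2}\,\|z\|,\qquad \mathbb E\|\zeta\|\ge\sqrt t\,\frac{m}{\sqrt{m+2}} .$$

*Proof.* The first bound follows from Khintchine's inequality with Szarek's constant [14], which states that $\mathbb E|\sum\sigma_it_i|\ge(\sum t_i^2/2)^{1/2}$ for real $t_i$. For the second, assume $t>0$ and put $\hat\zeta=\Sigma^{-1/2}\zeta$. Expanding gives $\mathbb E\|\hat\zeta\|^2=m$ and $\mathbb E\|\hat\zeta\|^4\le m^2+2m$. Hölder's inequality yields $\mathbb E\|\hat\zeta\|\ge m^{3/2}(m^2+2m)^{-1/2}$. Finally, $\|\zeta\|\ge\sqrt t\,\|\hat\zeta\|$. ∎

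## 3. Ungated SGA-RMSProp

Removing the gate, and allowing any initial average within the bounds, gives the following method.

> **Algorithm 3.1 (Ungated SGA-RMSProp).**
> **Input:** $\eta$, $\varepsilon$, $\underline u$, $\overline u$, $x_1$, and $u_0\in[\overline u^{-2},\underline u^{-2}]^d$.
> For $k=1,2,\dots$:
> 1. Compute $g_k$ by (1.3).
> 2. Using the data seen so far, select any $\beta_k\in[0,1]$ for which (1.1) satisfies (1.4).
> 3. Set $x_{k+1}=x_k-\eta D_kg_k$.

The choice $\beta_k=1$ is always admissible. By [9, Proposition 3.1], so is every choice made by SGA-RMSProp. Our convergence results use only the following property.

**Definition 3.2.** Let $0<\varepsilon<1$. A sequence $\{D_k\}_{k\ge0}$ of symmetric matrices is *$\varepsilon$-stable* if each $D_k$ is $\mathcal F_{k+1}$-measurable and

$$\underline uI\preceq D_k\preceq\overline uI\quad(k\ge0),\qquad(1-\varepsilon)D_k\preceq D_{k-1}\preceq(1+\varepsilon)D_k\quad(k\ge1).\tag{3.1}$$

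For diagonal matrices, (3.1) is exactly (1.4). The definition also covers full matrices, as well as RMSProp with constant $\beta$ when each $u_{k,j}$ is clipped to the interval allowed by (1.4).

Put

$$L=\max_j\frac{\|a_j\|^2}{p_j},\qquad s=\frac{\tilde\kappa}B,\qquad\ell=\frac{\eta\overline uL}B,\qquad\gamma=\ell+\Big(1-\frac1B\Big)\eta\overline u\lambda_1 .\tag{3.2}$$

**We assume $\gamma\le1$ throughout.** The standard mean-square contraction factor of SGD is $1-(2-\gamma)\rho$, and the step size with $\gamma=1$ minimizes it. The case $B=\gamma=1$, $D_k\equiv\overline uI$, $p_j\propto\|a_j\|^2$ is the randomized Kaczmarz method.

**Proposition 3.3.** *We have*

$$d\le\tilde\kappa\le L/\lambda_d,\qquad\rho\le\eta\overline u\lambda_1\le1,\qquad\rho^2/\varepsilon_*^2\le s\rho\le\ell\le1 .$$

*Proof.* A maximum is at least the $p$-weighted average, so $\tilde\kappa\ge d$ and $L\ge\operatorname{tr}H\ge\lambda_1$. The latter gives $\eta\overline u\lambda_1\le\gamma\le1$. From $H^{-1}\preceq I/\lambda_d$ we get $\tilde\kappa\le L/\lambda_d$, and hence $s\rho\le\ell\le\gamma$. Finally, $\rho^2/\varepsilon_*^2=s\rho/(2-\gamma)$. ∎

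## 4. Convergence analysis

In this section $\{D_k\}$ is $\varepsilon$-stable and $\{x_k\}$ is generated by (1.2).

### 4.1. Consistent LLSP

We keep $r^*$ in the lemmas so that they also serve in Section 4.2. Define

$$y_k=H^{1/2}(x_k-x^*),\qquad S_k=\eta H^{1/2}D_kH^{1/2},\qquad\zeta_k=H^{-1/2}g_k-y_k .$$

Then

$$y_{k+1}=y_k-S_k(y_k+\zeta_k),\qquad\mathbb E_k\zeta_k=0,\qquad\rho I\preceq S_k\preceq\eta\overline u\lambda_1I\preceq I .\tag{4.1}$$

Let $\tau,\vartheta>0$ be parameters, chosen later, that satisfy

$$\tau\ge\rho/\varepsilon_*^2,\qquad\tau\vartheta^2\le\rho,\qquad\varepsilon\le\vartheta,\qquad\chi:=(1+\tau)\vartheta\le\tfrac1{36}.\tag{4.2}$$

Set $\omega=2-\gamma+\ell\in[1,2]$ and $\theta=\vartheta/\sqrt\omega$. The first condition in (4.2) is equivalent to $s+\tau\ell\le\tau\omega$. Our Lyapunov function is

$$V_S(y)=\min\big\{\|v\|_{I+\tau S}^2+\|w\|^2:\ y=Sv+\theta w\big\}.\tag{4.3}$$

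In directions where $S$ is much smaller than $\theta$, it is close to a multiple of the objective gap, and so hardly depends on the preconditioner. In the other directions it does depend on the preconditioner, but those directions contract quickly.

Infimal convolutions were used as Lyapunov functions, in the form of Moreau envelopes, by Davis and Drusvyatskiy [6], and with an adaptive metric by Alacaoglu et al. [1]. Deleting the term $\|v\|^2$ from (4.3) leaves such an envelope. That additional term is what brings in $\tilde\kappa$.

**Lemma 4.1.** *If $\rho I\preceq S\preceq I$, then*

$$\frac\vartheta2V_S(y)\le\|y\|_{S^{-1}}^2\le\Big(\frac1{1+\tau}+\frac{\vartheta^2}\rho\Big)V_S(y).$$

*Proof.* The minimization separates in an eigenbasis of $S$. On an eigenvector with eigenvalue $\mu\in[\rho,1]$,

$$\frac{\|y\|_{S^{-1}}^2}{V_S(y)}=\frac\mu{1+\tau\mu}+\frac{\theta^2}\mu .$$

The upper bound follows. The ratio is at least $\theta$ when $\mu\le\theta$, and at least $\theta/(1+\tau\theta)$ otherwise. Both values are at least $\vartheta/2$. ∎

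Fix $k$ and abbreviate

$$y=y_k,\quad\zeta=\zeta_k,\quad S=S_{k-1},\quad S'=S_k,\quad G=I+\tau S,\quad G'=I+\tau S'.$$

Let $(v,w)$ attain $V_S(y)$. This pair is $\mathcal F_k$-measurable and satisfies the optimality condition

$$\theta Gv=Sw.\tag{4.4}$$

Put $\bar v=(I-S)v$ and $\bar w=(I-S)w$, and define

$$X=\|v\|_S^2,\qquad Y=\|w\|_S^2,\qquad W=\omega X+Y,$$

$$\bar V=\|\bar v\|_G^2+\|\bar w\|^2,\qquad N=\mathbb E_k\|\zeta\|_G^2,\qquad R=(s+\tau\ell)\|r^*\|^2 .$$

We use $2\sqrt{\omega XY}\le W$ repeatedly. The next lemma treats a step during which the preconditioner does not change.

**Lemma 4.2.** *We have $N\le(1+\tau)W+R$ and*

$$\bar V+N\le V_S(y)-(1-\tfrac32\chi)W+R .$$

*Proof.* By independence within the batch,

$$N=\frac1B\Big(\sum_j\frac{(a_j^\top x_k-b_j)^2}{p_j}\|H^{-1/2}a_j\|_G^2-\|y\|_G^2\Big).$$

Here $\|H^{-1/2}a_j\|_G^2=a_j^\top H^{-1}a_j+\tau\eta\,a_j^\top D_{k-1}a_j\le p_jB(s+\tau\ell)$, and $\|Ax_k-b\|^2=\|y\|^2+\|r^*\|^2$. By (4.4), the cross term in $\|Sv+\theta w\|_G^2$ equals $2\|Sw\|^2\ge0$, so $\|y\|_G^2\ge\|Sv\|_G^2$. Therefore

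$$N\le\tau\omega\|y\|^2-\tfrac1B\|Sv\|_G^2+R.\tag{4.5}$$

Since $\tau\omega\theta^2\|w\|^2\le\rho\|w\|^2\le Y$ and $\|Sv\|^2\le X$, we have

$$\tau\omega\|y\|^2\le\big(\sqrt{\tau\omega X}+\sqrt Y\big)^2\le(1+\tau)W .$$

This proves the first claim. Expanding the square instead gives

$$\tau\omega\|y\|^2\le\tau\omega\|Sv\|^2+2\tau\omega\theta\sqrt{XY}+Y\le\tau\omega\|Sv\|^2+\chi W+Y.\tag{4.6}$$

Next, $2I-(1-1/B)S\succeq\omega I$. Also, (4.4) gives

$$\|Sw\|^2=\theta w^\top SGv\le\theta(1+\tau)\sqrt{XY}\le\chi W/2 .$$

Hence

$$\begin{aligned}V_S(y)-\bar V+\tfrac1B\|Sv\|_G^2&=v^\top S\big(2I-(1-\tfrac1B)S\big)Gv+2Y-\|Sw\|^2\\&\ge\omega X+\tau\omega\|Sv\|^2+2Y-\tfrac12\chi W .\end{aligned}$$

Combining this with (4.5) and (4.6) proves the second claim. ∎

The following lemma accounts for the change of preconditioner. Its cost is a multiple of the decrease $W$, with leading coefficient $\varepsilon/\vartheta$.

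**Lemma 4.3.** *We have*

$$\mathbb E_kV_{S'}(y_{k+1})\le\bar V+N+\Big(\frac\varepsilon\vartheta+6\chi\Big)W+1.1\big(\vartheta N+\sqrt{\vartheta NW}\big).$$

*Proof.* Let

$$\Delta=S-S',\qquad z=y+\bar v=v+\theta w,\qquad\delta=(S'+\theta I)^{-1}\Delta z .$$

By (3.1), $-\varepsilon S'\preceq\Delta\preceq\varepsilon S'$ and $S'\preceq S/(1-\varepsilon)$. Since $S\bar v+\theta\bar w=(I-S)y$, equation (4.1) can be rewritten as

$$y_{k+1}=S'(\bar v-\zeta+\delta)+\theta(\bar w+\delta).$$

This is a feasible decomposition in (4.3). By (4.4),

$$G'\bar v+\bar w=\theta^{-1}(S'+\theta I)\bar w+\Delta(\theta^{-1}\bar w-\tau\bar v).$$

Expanding the cost of the decomposition therefore gives

$$\begin{aligned}V_{S'}(y_{k+1})\le{}&\|\bar v-\zeta\|_{G'}^2+\|\bar w\|^2+\frac2\theta\bar w^\top\Delta(z+\delta)\\&-2\tau\delta^\top\Delta\bar v+\|\delta\|_{G'}^2+\|\delta\|^2-2\delta^\top G'\zeta .\end{aligned}\tag{4.7}$$

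We bound these terms using $\varepsilon\le\vartheta\le1/36$ and $\tau\vartheta\le1/36$. In particular, $(1+\vartheta^2)/(1-\varepsilon)\le1.03$.

First, $G'\preceq G+1.03\vartheta\tau S$. The right side is $\mathcal F_k$-measurable and $\mathbb E_k\zeta=0$, so

$$\mathbb E_k\|\bar v-\zeta\|_{G'}^2+\|\bar w\|^2\le\bar V+N+1.03\vartheta(\tau W+N).$$

Second, $\|\bar w\|_S\le\sqrt Y$ and $\|z\|_S\le\sqrt X+\theta\sqrt Y$. Lemma 2.1, applied with $S'$, gives

$$\begin{aligned}\frac2\theta|\bar w^\top\Delta(z+\delta)|&\le\frac{2\varepsilon(1+\varepsilon)}{\theta(1-\varepsilon)}\sqrt Y\big(\sqrt X+\theta\sqrt Y\big)\\&\le\frac\varepsilon\vartheta\cdot\frac{(1+\vartheta)(1+2\vartheta)}{1-\vartheta}W\le\Big(\frac\varepsilon\vartheta+5\vartheta\Big)W .\end{aligned}$$

Third, the Cauchy–Schwarz inequality gives $\|z\|_S^2\le(1+\vartheta^2)W/\omega$. Thus $\|z\|_{S'}^2\le1.03W/\omega$, and likewise $\|\bar v\|_{S'}^2\le1.03W$. Lemma 2.1 now gives $\|\delta\|_{S'}^2\le1.03\vartheta^2W$ and

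$$\|\delta\|^2\le0.26\vartheta W,\qquad\|\delta\|_{G'}^2\le0.29\vartheta W,\qquad2\tau|\delta^\top\Delta\bar v|\le0.06\vartheta W .$$

Finally, $G'\preceq1.03G$, so

$$2\,\mathbb E_k|\delta^\top G'\zeta|\le2\sqrt{0.29\vartheta W\cdot1.03N}\le1.1\sqrt{\vartheta NW}.$$

Substitute these bounds into (4.7) and use $5.61\vartheta+1.03\tau\vartheta\le6\chi$. ∎

**Proposition 4.4.** *Assume (4.2) and $\alpha:=1-\varepsilon/\vartheta-3\sqrt\chi>0$. Let $q=\alpha\rho\min\{1,\omega/(1+\tau\rho)\}$. Then*

$$\mathbb E\|x_{K+1}-x^*\|^2\le\frac{2\overline u}{\underline u}\Big(\frac1\chi+\frac\vartheta\rho\Big)(1-q)^K\|x_1-x^*\|^2+\frac{4\eta\overline uR}{\tau q}.\tag{4.8}$$

*Proof.* Lemma 4.2 gives $\vartheta N\le\chi(W+R)$ and $\sqrt{\vartheta NW}\le\sqrt\chi\,(W+R)$. Since $\chi\le1/36$, we have $8.6\chi+1.1\sqrt\chi\le3\sqrt\chi$. Lemmas 4.2 and 4.3 therefore imply

$$\mathbb E_kV_{S_k}(y_{k+1})\le V_{S_{k-1}}(y_k)-\alpha W+2R .$$

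Because $S\succeq\rho I$, we have $\rho V_S(y)\le(1+\tau\rho)X+Y$, so $\alpha W\ge qV_S(y)$. Iterating,

$$\mathbb EV_{S_K}(y_{K+1})\le(1-q)^KV_{S_0}(y_1)+2R/q .$$

Now apply Lemma 4.1, together with

$$\frac{\|x_k-x^*\|^2}{\eta\overline u}\le\|y_k\|_{S_{k-1}^{-1}}^2\le\frac{\|x_k-x^*\|^2}{\eta\underline u},\qquad\frac1{1+\tau}+\frac{\vartheta^2}\rho\le\frac2\tau .\qquad∎$$

We can now state the main convergence result.

**Theorem 4.5.** *Let the LLSP be consistent, let $B\ge1$, and let $\{D_k\}$ be $\varepsilon$-stable. Then*

$$\mathbb E\|x_{K+1}-x^*\|^2\le\frac{146\,\overline u}{\underline u\rho}(1-\alpha\rho)^K\|x_1-x^*\|^2\qquad\text{for all }K$$

*in each of the following cases.*

*(i) $\varepsilon\le\min\{1,\varepsilon_*\}/288$ and $\alpha=1/4$.*

*(ii) $\chi_*:=\varepsilon_*+\rho/\varepsilon_*\le1/36$ and $\alpha:=1-\varepsilon/\varepsilon_*-3\sqrt{\chi_*}>0$.*

*Proof.* Here $R=0$. Take $\tau=\rho/\varepsilon_*^2$. Proposition 3.3 gives $\tau\varepsilon_*\le1$ and $1+\tau\rho\le1+\ell\le\omega$.

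In case (i), take $\vartheta=\min\{1,\varepsilon_*\}/72$. Then (4.2) holds and $1-\varepsilon/\vartheta-3\sqrt\chi\ge1/4$. In case (ii), take $\vartheta=\varepsilon_*$. Then (4.2) holds with $\chi=\chi_*$.

In both cases $\rho/72\le\vartheta\le\chi\le1$, so $1/\chi+\vartheta/\rho\le73/\rho$. The result follows from (4.8). ∎

**Corollary 4.6.** *Let the LLSP be consistent, and let $B=1$, $\eta=1/(\overline uL)$, and $\kappa=\overline uL/(\underline u\lambda_d)$. Let $0<c<1$ and suppose $\kappa/\tilde\kappa\ge72^2(1-c)^{-4}$. If*

$$\varepsilon\le\frac c{\sqrt{\kappa\tilde\kappa}},$$

*then the mean-square error converges R-linearly with factor $1-(1-c)/(2\kappa)$.*

*Proof.* Here $\gamma=1$, $\rho=1/\kappa$, and $\varepsilon_*=(\kappa\tilde\kappa)^{-1/2}$. Thus $\chi_*\le2\sqrt{\tilde\kappa/\kappa}\le(1-c)^2/36$, and Theorem 4.5(ii) applies with $\alpha\ge(1-c)/2$. ∎

**Remark 4.7.** If $A$ has no zero rows, sampling with

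$$p_j=\frac12\Big(\frac{\|a_j\|^2}{\|A\|_F^2}+\frac{a_j^\top H^{-1}a_j}{d}\Big)$$

gives $L\le2\|A\|_F^2$ and $\tilde\kappa\le2d$. For $B=\gamma=1$, an adjusted level of order $(d\kappa)^{-1/2}$ is then safe on every problem.

### 4.2. Inconsistent LLSP

When $r^*\ne0$, a different choice of $\tau$ and $\vartheta$ shows how $\varepsilon$ enters the size of the limiting neighborhood.

**Theorem 4.8.** *There is an absolute constant $C$ such that, for every LLSP and every $\varepsilon$-stable sequence with $\varepsilon\le\min\{1,\varepsilon_*\}/288$,*

$$\mathbb E\|x_{K+1}-x^*\|^2\le\frac{146\,\overline u}{\underline u\rho}\Big(1-\frac\rho8\Big)^K\|x_1-x^*\|^2+\frac{C\,\overline u\,\|r^*\|^2}{\underline u\lambda_dB}\Big(\eta\overline uL+\frac{\tilde\kappa\varepsilon^2}\rho\Big).$$

*Proof.* Take

$$\vartheta=\max\{4\varepsilon,\rho/72\},\qquad\tau=\min\{\rho/\vartheta^2,\ 1/(72\vartheta)\}.$$

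By Proposition 3.3, $\vartheta\le\min\{1,\varepsilon_*\}/72$, and so $1/(72\vartheta)\ge1/\varepsilon_*\ge\rho/\varepsilon_*^2$. It follows that (4.2) holds, $\alpha\ge1/4$, and $\tau\rho\le1$. Hence $q\ge\rho/8$.

The first term of (4.8) is bounded as in Theorem 4.5. The second is at most

$$\frac{32\,\overline u}{\underline u\lambda_d}\Big(\frac s\tau+\ell\Big)\|r^*\|^2 .$$

Finally, $1/\tau\le36(\vartheta^2/\rho+\rho)$ and $s\rho\le\ell$ give $s/\tau\le576\,s\varepsilon^2/\rho+37\ell$. ∎

The term $\eta\overline uL$ is already present for SGD. The adjusted level leaves the order of the bound unchanged as long as $\varepsilon=O(\sqrt\ell\,\varepsilon_*)$.

## 5. Divergence analysis

Both constructions below use the same mechanism. An error in a flat direction produces gradient noise, which excites the steep directions with an amplitude proportional to $\sqrt{\lambda_d}$. A well-timed change of metric returns a fraction $\varepsilon$ of this excitation to the flat direction. A gain of order $\varepsilon\sqrt{\lambda_d}$ thus competes with a contraction of order $\lambda_d$.

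In this section $b=0$, so $x^*=0$. The auxiliary symbols of Section 4 are reused with new meanings.

### 5.1. Sharpness of the critical level

Let $d\ge2$, $v=\mathbf 1/\sqrt d$, and $\Pi=I-vv^\top$, and let $\pi_j$ be the $j$th column of $\Pi$. For small $\nu>0$, consider the LLSP with the $2d$ rows

$$(\pi_j\pm\nu v)/\sqrt{2d},\qquad j=1,\dots,d,\tag{5.1}$$

sampled uniformly. Then

$$H=\Pi/d+\nu^2vv^\top,\qquad L=1-1/d+\nu^2,\qquad\tilde\kappa=d .$$

**Theorem 5.1.** *Fix $B\ge1$, $\gamma\in(0,1]$, $d\ge2$, and $c>1$. Assume one of the following:*

*(i) $c\ge3$;*

*(ii) $B=\gamma=1$ and $c>(1-1/d)^{-3/2}$;*

*(iii) $d$ is sufficiently large in terms of $B$, $\gamma$, and $c$.*

*Then for all sufficiently small $\nu$ there are bounds $\underline u,\overline u=1+O(\nu)$ and a $(c\varepsilon_*)$-stable sequence for (5.1), with the step size determined by $\gamma$, such that*

$$\limsup_{k\to\infty}\|\mathbb Ex_k-x^*\|^{1/k}>1$$

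*for every $x_1$ outside a hyperplane. Each $D_k$ is $\mathcal F_k$-measurable. In cases (i) and (ii), each $D_k$ is diagonal.*

In this family $\chi_*\to0$ as $\nu\to0$. Case (iii) therefore shows that $\varepsilon_*$ in Theorem 4.5(ii) cannot be multiplied by any constant larger than one.

*Proof.* Put

$$h=\frac{\gamma d}{d+B-2},\qquad M_*=\sqrt{\frac{hd}{2-\gamma}} .$$

If $\underline u,\overline u=1+O(\nu)$, then (1.5) and (3.2) give

$$\eta=Bh+O(\nu),\qquad\varepsilon_*/\nu\to Bh/M_* .\tag{5.2}$$

Describe the $k$th batch by independent uniform indices $J_{k,i}$ and signs $\sigma_{k,i}$, $i=1,\dots,B$.

*Step 1: fluctuations in the steep directions.* On the space $v^\perp$, define $w_1=0$ and

$$w_{k+1}=(I-Q_k)w_k-h\sum_i\sigma_{k,i}\pi_{J_{k,i}},\qquad Q_k=h\sum_i\pi_{J_{k,i}}\pi_{J_{k,i}}^\top .\tag{5.3}$$

Direct computation gives $\mathbb EQ_k=(Bh/d)I$ and $\mathbb EQ_k^2=\gamma\,\mathbb EQ_k$, where $0<Bh/d\le1$. Hence

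$$\mathbb E(I-Q_k)^2=\big(1-(2-\gamma)Bh/d\big)I .$$

Consequently $\sup_k\mathbb E\|w_k\|^2<\infty$, and $F_k=(I-Q_{k-1})\cdots(I-Q_1)$ tends to zero in mean square. By the symmetry of the signs, $\mathbb Ew_k=0$.

For $w\perp v$, define $\Phi(0)=0$ and otherwise

$$\Phi(w)=\begin{cases}\operatorname{diag}(\operatorname{sign}w)&\text{in cases (i) and (ii),}\\(vw^\top+wv^\top)/\|w\|&\text{in case (iii).}\end{cases}$$

Then $\Phi$ is odd and $\|\Phi(w)\|\le1$. The quantity $|w|_\Phi:=v^\top\Phi(w)w$ equals $\|w\|_1/\sqrt d$ in cases (i) and (ii), and $\|w\|$ in case (iii). We claim that

$$M:=\liminf_{k\to\infty}\mathbb E|w_k|_\Phi>M_*/c.\tag{5.4}$$

The Gram matrix of at most $B$ distinct vectors $\pi_j$ has all eigenvalues at least $(1-B/d)_+$. So the nonzero eigenvalues of $Q_k$ are at least $\gamma_0:=h(1-B/d)_+\le\gamma$, and $Q_k^2\succeq\gamma_0Q_k$. Conditionally on the indices, $w_k$ is a sum of fixed vectors with independent signs. Its conditional covariance satisfies

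$$\Sigma_{k+1}=(I-Q_k)\Sigma_k(I-Q_k)+hQ_k .$$

For $t=h/(2-\gamma_0)$ we have $t(I-Q_k)^2+hQ_k\succeq tI$. Induction gives $\Sigma_k\succeq t(I-F_kF_k^\top)$. We may therefore apply Lemma 2.2 conditionally, with $t(1-\|F_k\|^2)_+$ in place of $t$, and let $k\to\infty$.

In case (i), the first bound of Lemma 2.2, with $z=\pi_j$, gives $M\ge\frac12\sqrt{h(d-1)}\ge M_*/(2\sqrt2)>M_*/3$.

In case (iii), the second bound gives $M\ge\sqrt t\,(d-1)/\sqrt{d+1}$. As $d\to\infty$ we have $\gamma_0\to\gamma$, so this lower bound is $(1-o(1))M_*$.

In case (ii) we argue directly. Here $h=d/(d-1)$. If index $j$ is drawn, then $|w_{k+1,j}|=1$. Given $\mathcal F_k$ and that another index is drawn, $w_{k+1,j}$ has mean $(1-(d-1)^{-2})w_{k,j}$. Jensen's inequality gives

$$\mathbb E|w_{k+1,j}|\ge\frac1d+\frac{d-2}{d-1}\,\mathbb E|w_{k,j}| .$$

Thus $M\ge(d-1)/\sqrt d=(1-1/d)^{3/2}M_*$. This proves (5.4).

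*Step 2: a closed loop of preconditioners.* Choose $\varepsilon_0$ with $Bh/M<\varepsilon_0<cBh/M_*$. Divide a window of $T=m^2$ iterations into $m$ blocks of length $m$. Let $\tilde w_k$ follow (5.3) with the same samples, but be reset to zero at the start of each block.

In a block starting at $k_0$,

$$w_k-\tilde w_k=(I-Q_{k-1})\cdots(I-Q_{k_0})w_{k_0},$$

and $w_{k_0}$ is centered and independent of the samples of that block. Hence, as $m\to\infty$,

$$\sum_{k=1}^T\mathbb E\big[v^\top\Phi(\tilde w_k)w_k\big]=\sum_{k=1}^T\mathbb E|\tilde w_k|_\Phi\ge(M-o(1))T.\tag{5.5}$$

Let $P_k=\sum_{i\le k}\Phi(\tilde w_i)$ and $P^*=\max_{k\le T}\|P_k\|$. The block sums are independent, centered because $\Phi$ is odd, and of norm at most $m$. Doob's inequality, applied entrywise, gives $\mathbb EP^*=O(m^{3/2})$.

Set $C_0=0$, and set $C_k=P_k$ as long as $\|P_k\|\le T-k$. From the first violation onward, set $C_k=\frac{T-k}{T-k+1}C_{k-1}$. Then $C_k$ is $\mathcal F_k$-measurable, and

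$$\|C_k\|\le T-k,\qquad\|C_k-C_{k-1}\|\le1,\qquad C_T=0 .$$

Moreover, $C_k-C_{k-1}=\Phi(\tilde w_k)$ for all but at most $P^*+1$ values of $k$. By the Cauchy–Schwarz inequality, replacing $\Phi(\tilde w_k)$ by $C_k-C_{k-1}$ changes the left side of (5.5) by $O\big(\sqrt{T(\mathbb EP^*+1)}\big)=o(T)$. We can therefore fix $m$, independently of $\nu$, so that

$$\Gamma:=\varepsilon_0\sum_{k=1}^T\mathbb E\big[v^\top(C_k-C_{k-1})w_k\big]-BhT>0 .$$

Define $D_k=(I+\varepsilon_0\nu C_k)^{-1}$, and repeat the construction afresh in each later window. Take $\underline u=(1+\varepsilon_0\nu T)^{-1}$ and $\overline u=(1-\varepsilon_0\nu T)^{-1}$. By (5.2), for small $\nu$,

$$\big\|D_{k-1}^{1/2}D_k^{-1}D_{k-1}^{1/2}-I\big\|\le\varepsilon_0\nu\overline u\le c\varepsilon_* .$$

So the sequence is $(c\varepsilon_*)$-stable.

*Step 3: growth over one window.* Write $x_k=z_kv+\nu y_k$ with $y_k\perp v$. Then

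$$g_k=\frac\nu B\sum_i\big(\pi_{J_{k,i}}+\sigma_{k,i}\nu v\big)\big(\pi_{J_{k,i}}^\top y_k+\sigma_{k,i}z_k\big).$$

Since $\eta D_k=BhI+O(\nu)$, iteration (1.2) becomes

$$y_{k+1}=(I-Q_k)y_k-hz_k\sum_i\sigma_{k,i}\pi_{J_{k,i}}+O(\nu),\qquad z_{k+1}=z_k+O(\nu^2).\tag{5.6}$$

The error terms are linear in $(y_k,z_k)$, with coefficients of the stated order uniformly over the samples.

Start from $(y_1,z_1)=(0,1)$. Throughout the window, $y_k=w_k+O(\nu)$ and $z_k=1+O(\nu^2)$. We sum by parts, as in [2], using the identity

$$v^\top D_k^{-1}x_{k+1}-v^\top D_{k-1}^{-1}x_k=\varepsilon_0\nu\,v^\top(C_k-C_{k-1})x_k-\eta\,v^\top g_k .$$

We have $D_0=D_T=I$, $\sum_k v^\top(C_k-C_{k-1})v=0$, and $\mathbb E[v^\top g_k]=\nu^2\,\mathbb Ez_k$. Summing over the window gives

$$\mathbb Ez_{T+1}=1+\Gamma\nu^2+O(\nu^3).$$

Together with (5.6), this shows that the expected transition matrix of a window, in the coordinates $(y,z)$, is

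$$\mathcal T_\nu=\begin{pmatrix}(1-Bh/d)^TI+O(\nu)&O(\nu)\\O(\nu^2)&1+\Gamma\nu^2+O(\nu^3)\end{pmatrix}.$$

Its limit as $\nu\to0$ has $1$ as a simple eigenvalue, so $\mathcal T_\nu$ has a real eigenvalue tending to $1$. Taking the Schur complement of the upper left block shows that this eigenvalue is $1+\Gamma\nu^2+O(\nu^3)$, which exceeds $1$ for small $\nu$.

Different windows are independent, so the mean after $i$ windows is obtained by applying $\mathcal T_\nu^{\,i}$. It grows exponentially unless the initial point is annihilated by the corresponding left eigenvector. ∎

### 5.2. Divergence of ungated SGA-RMSProp

The matrices in Theorem 5.1 need not arise from (1.1). At the cost of a constant factor, the same instability occurs pathwise for the RMSProp recursion.

**Theorem 5.2.** *There are an absolute constant $C$ and consistent $5\times2$ problems, indexed by small $\nu>0$, with the following property. With $B=\gamma=1$, $\overline u/\underline u=1+O(\nu)$, and $\varepsilon\le C\varepsilon_*=O(\nu)$, Algorithm 3.1 has an admissible selection rule such that, for $x_1=(t,t)^\top$,*

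$$\lim_{t\to\infty}\mathbb P\Big(\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}>1\Big)=1 .$$

*Proof.* Sample uniformly from the five rows $\hat a/\sqrt5$, where $\hat a$ is one of

$$\hat a_\pm=(1\pm\nu,\,-1\pm\nu)^\top,\qquad\hat a_1=(\nu,0)^\top,\qquad\hat a_2=(0,\nu)^\top,\qquad\hat a_0=0 .$$

Then $g_k=\hat a\hat a^\top x_k$, $L=2+2\nu^2$, $\lambda_2=\nu^2$, and $\tilde\kappa\to9/2$ as $\nu\to0$. Let $c\ge1$ be an absolute constant, fixed below, and take

$$\overline u=1+\nu,\qquad\underline u=(1+5c\nu)^{-1},\qquad\varepsilon=5c\nu,\qquad u_0=(1,1)^\top .$$

With $\gamma=1$ we have $\eta D_k=\frac12I+O(\nu)$ and $\varepsilon_*\sim\nu/3$. So $\varepsilon\le16c\,\varepsilon_*$ for small $\nu$. Define

$$\phi_k=\frac{\sqrt{u_{k,1}}}{\sqrt{u_{k,1}}+\sqrt{u_{k,2}}},\qquad Z_k=\phi_{k-1}x_{k,1}+(1-\phi_{k-1})x_{k,2},\qquad\psi_k=\frac{|x_{k,1}-x_{k,2}|}{x_{k,1}+x_{k,2}} .$$

A step with $\hat a_\pm$ has transition matrix $\frac12\mathbf 1\mathbf 1^\top+O(\nu)$. Any other step multiplies each coordinate by a factor in $[1-\nu^2,1]$. The iterates therefore stay in the positive quadrant, and $Z_k=(\frac12+O(\nu))(x_{k,1}+x_{k,2})$.

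A step with $\hat a_\pm$ multiplies $\hat a_\pm^\top x$ by $1-\eta\hat a_\pm^\top D_k\hat a_\pm=O(\nu)$. Hence, after two consecutive steps with the same row $\hat a_\pm$,

$$x_{k,1}-x_{k,2}=\mp\big(2\nu+O(\nu^2)\big)Z_k .\tag{5.7}$$

*The selection rule.* Repeat the following cycle of three moves, with $\beta_k=1$ at all other iterations.

1. Wait for consecutive samples $\hat a_-,\hat a_-,\hat a_1$. At the third, choose $\beta_k$ so that $\phi_k=\frac12+c\nu$.
2. Then wait for $\hat a_+,\hat a_+,\hat a_2$. At the third, choose $\beta_k$ so that $\phi_k=\frac12$.
3. Then wait for $\hat a_0$, and choose $\beta_k$ so that $u_k=(1,1)^\top$.

If $Z_k<\nu^{-3}$ when move 1 or 2 is due, abandon the rule and set $\beta_k=1$ from then on. Otherwise, by (5.7), the nonzero entry of $g_k^2$ is at least $\nu^{-2}/4$, so the move is achieved with $1-\beta_k=O(\nu^3)$. In move 3 we have $g_k=0$, and $\beta_k=1/u_{k-1,1}<1$ works. Up to $O(\nu^2)$, the vector $\sqrt{u_k}$ passes through

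$$(1,1),\qquad(1+4c\nu,\,1),\qquad(1+4c\nu,\,1+4c\nu),$$

and it then returns exactly to $(1,1)$. Thus (1.4) holds for small $\nu$.

*Gains and losses.* Let $\Psi_k=\log Z_k-2\nu\psi_k$. Split each iteration into the change of $\phi$, followed by the change of $x$.

By (5.7), the change of $\phi$ in move 1 or 2 multiplies $Z$ by $1+2c\nu^2+O(\nu^3)$. It therefore raises $\Psi$ by at least $c\nu^2$. At all other iterations $\phi$ is unchanged.

With $\phi=\phi_k$ fixed, the change of $x$ changes $Z$ by

$$-\frac{\eta\,\mathbf 1^\top g_k}{\sqrt{u_{k,1}}+\sqrt{u_{k,2}}}=-\big(\tfrac14+O(\nu)\big)\mathbf 1^\top g_k .$$

For a row $\hat a_\pm$ we have $|\mathbf 1^\top g_k|\le2\nu(\psi_k+\nu)(x_{k,1}+x_{k,2})$. So $\log Z$ decreases by at most $(1+O(\nu))\nu(\psi_k+\nu)$, while $\psi_{k+1}\le\nu+O(\nu)(\psi_k+\nu)$. It follows that $\Psi$ decreases by at most $4\nu^2$. The same bound holds for the other rows, since they change $\log Z$ by at most $2\nu^2$ and $\psi$ by $O(\nu^2)$.

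Let $n_k$ be the number of cycles completed by the first $k$ samples. This number depends only on the sample sequence. Until the rule is abandoned,

$$\log Z_{k+1}\ge\Psi_{k+1}\ge\log t+\nu^2(cn_k-4k).\tag{5.8}$$

The cycle lengths are independent and identically distributed, with a finite mean $\bar n$ that depends on neither $c$ nor $\nu$. Fix $c>4\bar n$. By the strong law of large numbers, $(cn_k-4k)/k\to c/\bar n-4>0$ almost surely. In particular, $\inf_{k\ge0}(cn_k-4k)$ is almost surely finite.

With probability tending to one as $t\to\infty$, the right side of (5.8) therefore exceeds $\log\nu^{-3}$ for all $k$. On that event the rule is never abandoned, and (5.8) gives exponential growth. ∎

## 6. Concluding remarks

On least squares problems, a bounded preconditioner may change at relative speed up to $\varepsilon_*=\sqrt{(2-\gamma)\rho B/\tilde\kappa}$ without destroying linear convergence. This value is asymptotically exact in the worst case, and it is the same whether or not the preconditioner sees the current batch. For SGA-RMSProp, the gate can be removed when $\varepsilon$ is a small multiple of $\min\{1,\varepsilon_*\}$. It cannot in general be removed when $\varepsilon$ is a large multiple of $\varepsilon_*$.

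The lower bounds use specially chosen problems and selection rules. They do not assert divergence of the gated algorithm or of RMSProp with constant $\beta$. We have not optimized the nonasymptotic constants, and we have not treated $1<\gamma<2$, whereas the step size analyzed in [9] corresponds to $\gamma\approx2$. It remains open to find the exact constant for diagonal preconditioners outside the case $B=\gamma=1$; our results place it between $1$ and $3$. It is also open whether a square-root threshold persists with momentum or for nonquadratic objectives.

## References

[1] A. Alacaoglu, Y. Malitsky, and V. Cevher, *Convergence of adaptive algorithms for constrained weakly convex optimization*, NeurIPS, 2021.

[2] S. An and X. Huo, *When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold*, arXiv:2604.23498, 2026.

[3] A. Beznosikov, A. Alanov, D. Kovalev, M. Takáč, and A. Gasnikov, *On scaled methods for saddle point problems*, arXiv:2206.08303, 2022.

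[4] S. Chezhegov, S. Skorik, N. Khachaturov, D. Shalagin, A. Avetisyan, M. Takáč, Y. Kholodov, and A. Beznosikov, *Local methods with adaptivity via scaling*, arXiv:2406.00846, 2024.

[5] R. Dallinger and M. Rupp, *On the robustness of LMS algorithms with time-variant diagonal matrix step-size*, ICASSP, 2013.

[6] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019), pp. 207–239.

[7] S. Dereich and A. Jentzen, *Convergence rates for the RMSprop optimizer with full control of the hyperparameters*, arXiv:2608.30382, 2026.

[8] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, *Accelerating stochastic gradient descent for least squares regression*, COLT, 2018.

[9] R. Li, J. Xu, and W. Xing, *Stable gradient-adjusted root mean square propagation on least squares problem*, arXiv:2411.15877, 2024.

[10] D. Needell, N. Srebro, and R. Ward, *Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm*, Math. Program., 155 (2016), pp. 549–573.

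[11] S. J. Reddi, S. Kale, and S. Kumar, *On the convergence of Adam and beyond*, ICLR, 2018.

[12] A. Sadiev, A. Beznosikov, A. J. Almansoori, D. Kamzolov, R. Tappenden, and M. Takáč, *Stochastic gradient methods with preconditioned updates*, arXiv:2206.00285, 2022.

[13] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl., 15 (2009), pp. 262–278.

[14] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

[15] T. Tieleman and G. Hinton, *Lecture 6.5—RMSProp*, COURSERA: Neural Networks for Machine Learning, 2012.

[16] Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, and Y. Yu, *AdaShift: Decorrelation and convergence of adaptive learning rate methods*, ICLR, 2019.
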